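# Learning to Explore from Pure Exploitation in the Information Filtering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal information filter of Zhao and Frazier (2014) is computed from a prior fitted to unfiltered usage logs. We ask whether it can be learned, for an arbitrary unknown prior, from logs left by a filter that never explores. We determine the number of logs required, up to constants in an exponent, for every logging threshold and every expected user lifetime $T\ge1$. There is a phase transition at pure exploitation. From its logs, polynomially many users in $T/\varepsilon$ suffice to learn an $\varepsilon$-optimal filter, although the optimal filter may act on histories that never occur in the logs. If the logging threshold is higher by any fixed amount, then $e^{\Omega(\sqrt T)}$ users improve on having no data by at most a constant factor. We also show that evaluating a given filter from pure exploitation logs can be exponentially harder than learning the best one.

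## 1 Introduction

An information filter decides which items in a stream to show to a user, and receives feedback only on the items it shows. Zhao and Frazier (2014) model this as a Bayesian control problem in which a user has an unknown click probability for each category and each forwarded item costs $c$. The *pure exploitation* policy closes a category when the posterior mean falls below $c$. The optimal policy keeps forwarding for longer, by an amount that depends on the prior.

In their application to arXiv.org, the prior is fitted to logs in which visitors were shown every article. They also observe that earlier filtering methods almost always use pure exploitation. The operator of such a system has no unfiltered logs, since each record ends at the moment when exploration would have begun. Can this operator find out how to explore?

For a beta prior, two moments are enough. We make no assumption on the prior. It is still identified, because users who click on everything are never cut off, and they reveal all of its moments. We will see, however, that this information alone requires exponentially many users in $\sqrt T$, where $T$ is the expected number of items per user.

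In this paper, we find the sample complexity of the problem. Suppose the logging filter used threshold $c_0=c+\Delta$, and we want a filter within $\eta\sqrt T$ of the Bayes-optimal reward. The number of logged users that is necessary and sufficient is
$$\frac{\sqrt T}{1+|\Delta|\sqrt T}\,\Big(\frac1\eta\Big)^{\Theta(1+\Delta^+\sqrt T)},\qquad \Delta^+=\max\{\Delta,0\}.$$
Pure exploitation is therefore the most conservative fixed threshold whose logs allow learning from polynomially many users.

General guarantees for learning from logs require the logging policy to cover at least the optimal policy (Rashidinejad et al. 2021, Jin et al. 2022). Here the optimal policy can reach histories of logging probability zero, so the concentrability coefficient is infinite and those guarantees say nothing. Dorfman et al. (2020) pose the problem of learning Bayes-optimal exploration offline, and study identifiability. Kilbertus et al. (2020) show that deterministic rules can prevent learning from selective labels, and Wei (2020) analyzes the present stopping problem with a known prior. We know of no earlier sample complexity bound for learning this optimal policy from censored logs.

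The closest work in technique concerns binomial mixtures with uncensored counts (Tian et al. 2017, Vinayak et al. 2019, Lee and Kennedy 2026). We use the idea of Vinayak et al. of controlling Bernstein coefficients. Our Lemma 9 is a version of their Lemma 4.4 without its polynomial prefactor, at the price of a factor two in the exponent. Daskalakis et al. (2021) extrapolate a truncated density under an assumption of high-order smoothness, whereas here the smoothness comes from the binomial distribution. Our weights use the path counting of Girshick et al. (1946) and the cyclic shift argument of Dvoretzky and Motzkin (1947). Our lower bounds use the duality between moment matching and polynomial approximation (Lepski et al. 1999, Cai and Low 2011).

Section 2 formulates the problem. Section 3 states the main theorem and develops its two bounds. Section 4 treats multiple categories and trace-driven evaluation.

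## 2 Mathematical Model

We consider one category until Section 4. A user has a click probability $\theta$ drawn from an unknown distribution $G$ on $[0,1]$. Given $\theta$, the responses $Y_1,Y_2,\ldots$ are independent Bernoulli($\theta$) variables, and $S_n=Y_1+\cdots+Y_n$. The number of items $N$ is independent of these, with $P(N\ge n)=\gamma^n$. Its mean $T=\gamma/(1-\gamma)$ is known. We assume $T\ge1$, so that $e^{-1/T}\le\gamma\le e^{-1/(2T)}$.

A policy $\pi$, possibly randomized, chooses $U_n\in\{0,1\}$ from past feedback. It observes $Y_n$ when $U_n=1$, and earns $\sum_{n\le N}U_n(Y_n-c)$, where $0<c<1$. Its expected reward given $\theta$ is
$$R(\pi,\theta)=T(\theta-c)\big(1-q_\pi(\theta)\big),\qquad q_\pi(\theta)=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}P_\theta(U_n=0).\tag{1}$$
We write $R(\pi,G)=\int R(\pi,\theta)\,dG$, also for signed measures. The *excess loss* of $\pi$ is
$$\mathcal E(\pi,G)=\sup_{\pi'}R(\pi',G)-R(\pi,G).$$

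A *stopping rule* $\tau$ forwards the first $\tau\in\{0,1,\ldots,\infty\}$ items and no others, so that $q_\tau(\theta)=E_\theta\gamma^\tau$. For every $G$, some stopping rule is optimal (Berry and Fristedt 1985, Theorem 5.2.2).

The logs are produced by the stopping rule
$$\tau_0=\inf\{n:S_n<c_0n-b\},$$
where $c_0\in[0,1]$ and $b\ge0$ are known. A filter that forwards while the posterior mean under a nominal $\mathrm{Beta}(\alpha_0,\beta_0)$ prior is at least $c_0$ has this form, with $b=\alpha_0-c_0(\alpha_0+\beta_0)$. If $b$ were negative, it would forward nothing. The case $c_0=c$ is pure exploitation, and $c_0=0$ gives unfiltered logs.

A user's *log* is $(N,Y_1,\ldots,Y_\rho)$, where $\rho=\min\{N,\tau_0\}$. A learner maps $M$ independent logs to a policy $\hat\pi$ for a new user. The following remark sets the scale of the problem.

**Remark 1.** Stopping at the first $n$ with $S_n<cn-\sqrt T$ uses no logs, and has excess loss at most $2\sqrt T$ for every $G$.

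Our goal is to find the smallest $M$, denoted $M^*(\eta)$, for which some learner achieves
$$\sup_G E\big[\mathcal E(\hat\pi,G)\big]\le\eta\sqrt T.$$

We write $\sigma^2=c(1-c)$. Constants depend only on $c$ and $b$, and an unnumbered $C$ may change from line to line.

## 3 Solution Method and Sample Complexity

Define
$$\Delta=c_0-c,\qquad w=|\Delta|+T^{-1/2},\qquad W=1+\Delta^+\sqrt T.$$

**Theorem 1.** *There are constants $a,A,\eta_0>0$ such that, for all $T\ge1$, $c_0\in[0,1]$ and $0<\eta\le\eta_0$,*
$$w^{-1}\eta^{-aW}\le M^*(\eta)\le w^{-1}\eta^{-AW}.$$

For a fixed logging threshold, this gives three regimes.

| Logging filter | $M^*(\eta)$ |
|---|---|
| $c_0<c$, including unfiltered logs | $(1/\eta)^{\Theta(1)}$ |
| $c_0=c$, pure exploitation | $\sqrt T\,(1/\eta)^{\Theta(1)}$ |
| $c_0>c$ | $(1/\eta)^{\Theta(\sqrt T)}$ |

Taking $\eta=\varepsilon/\sqrt T$ in the second row gives excess loss $\varepsilon$ from polynomially many logs in $T/\varepsilon$. The third row includes $c_0=1$, $b=0$, where only the initial run of clicks is recorded. For fixed $\eta$, the sample complexity is polynomial in $T$ exactly when $\Delta^+=O(T^{-1/2}\log T)$.

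Sections 3.1 and 3.2 develop the upper bound, and Section 3.3 the lower bound. The proofs are in Appendix B.

### 3.1 Reduction to guarded stopping rules

The prior matters only for users whose click rate is still close to $c$. To make this precise, fix an integer $\ell\ge2$, which will be of order $\log(1/\eta)$. Define *checkpoints*
$$n_0=\lceil e^{-\ell}T\rceil,\qquad n_j=2^jn_0,$$
and let $J$ be the first index with $n_J\ge2\ell T$. Then $1\le J\le C\ell$.

Call a checkpoint $n$ *undecided* if $|S_n-cn|\le\sqrt{\ell n}$. Let $\xi$ be the first of $n_0,\ldots,n_{J-1}$ that is not undecided, with $\xi=n_J$ if there is none. Let $\zeta=\inf\{n:S_n<cn-\sqrt{\ell n_0}\}$. A stopping rule $\tau$ is *guarded* if it satisfies two conditions.

* **(G1)** If $n_0>1$, then $\tau=\zeta$ on $\{\zeta\le n_0\}$, and $\tau\ge n_0$ on $\{\zeta>n_0\}$.
* **(G2)** On $\{\tau\ge\xi\}$, we have $\tau=\xi$ if $S_\xi<c\xi$, and $\tau=\infty$ otherwise.

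**Lemma 1.** *For every $G$, some guarded rule has excess loss at most $C\sqrt{\ell T}\,e^{-\ell/2}$.*

Guarded rules can be compared using only the behavior of undecided users. For a difference $\nu$ of two priors, let
$$\|\nu\|_n=\sup_\phi\Big|\int E_\theta\phi\,d\nu\Big|,$$
where $\phi$ ranges over functions of $Y_1,\ldots,Y_{3n}$ with values in $[-1,1]$ that vanish unless $n$ is undecided.

**Lemma 2.** *If $\hat\tau$ is the best guarded rule for a prior $\hat G$, then*
$$\mathcal E(\hat\tau,G)\le C\sqrt{\ell T}\Big(e^{-\ell/2}+e^{\ell/2}\max_{j<J}\|G-\hat G\|_{n_j}\Big).$$

### 3.2 Extrapolation beyond the logging threshold

Many undecided histories never appear in the logs. We recover their probabilities from a statistic whose upper tail does appear. For each checkpoint $n=n_j$ with $j<J$, put
$$u=\sqrt{\ell/n},\qquad v=u+\Delta^+,\qquad d=\ell v/u,$$
so that $\ell\le d\le2\ell W$. Let $v_0$ be a small constant, fixed in the proof of Lemma 4. We define a length $m$, a statistic $X$, a level $t_0$ and a weight $\omega$, all depending on $n$.

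* If $v>v_0$, let $m=\lfloor\sqrt{6n\ell}\rfloor$, and let $X$ be the length of the initial run of ones in $Y_1,\ldots,Y_m$. Set $t_0=0$ and $\omega=\gamma^{-m}\mathbf 1\{N\ge m\}$.
* If $v\le v_0$, let $m=2\lceil d/v^2\rceil$ and $X=S_m$. Set $t_0=\lceil(c+\Delta^+)m+\sqrt m\rceil$ and
$$\omega=\frac{\mathbf 1\{\rho\ge m,\ S_m\ge t_0\}}{p(S_m)},\qquad p(s)=P(\rho\ge m\mid S_m=s),$$
with $\omega=0$ when the indicator vanishes.

By sufficiency, $p(s)$ does not depend on $\theta$. In both cases $\omega\mathbf 1\{X\ge t\}$ can be computed from a log. Let $\hat F_n(t)$ be its average over the $M$ logs, and let $F_n(t;G)=\int P_\theta(X\ge t)\,dG$.

**Lemma 3.** $\displaystyle E\max_{t\ge t_0}|\hat F_n(t)-F_n(t;G)|\le e^{C\ell}\sqrt{W/(wM)}$.

The next lemma is the main step of the upper bound.

**Lemma 4.** *For every difference $\nu$ of two priors,*
$$\|\nu\|_n\le Ce^{-\ell}+e^{C\ell W}\max_{t\ge t_0}|F_n(t;\nu)|.$$

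The intuition is as follows. Extrapolating a binomial mixture across $z$ standard deviations amplifies errors by $e^{O(z^2)}$. Under pure exploitation, undecided users lie within $O(\sqrt\ell)$ standard deviations of the visible region, so the amplification is polynomial in $1/\eta$.

When $\Delta>0$, extrapolating at time $n$ would cost $e^{O(nv^2)}$, which is too much. We extrapolate at an earlier time $m$, at cost $e^{O(mv^2)}$, and then predict $3n$ responses from $m$ responses, at cost $e^{O(n\ell/m)}$. Our choice of $m$ makes both exponents of order $d$.

The learner chooses
$$\hat G\in\arg\min_{G'}\ \sum_{j<J}\ \max_{t\ge t_0}\big|F_{n_j}(t;G')-\hat F_{n_j}(t)\big|\tag{2}$$
and returns the best guarded rule for $\hat G$. Appendix A describes the computation.

### 3.3 Lower bounds

We construct two populations that need different filters but leave almost the same logs. Put
$$\epsilon=\frac{\sigma^2}{12},\qquad r=\frac{\epsilon W}{\sqrt T},\qquad h=\frac{\epsilon}{4\sqrt T}.$$
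First, within distance $r/2$ of $c$, the logs are sensitive only to low moments.

**Lemma 5.** *Let $G_0,G_1$ be priors on $[c-r/2,c+r/2]$ with equal moments of orders at most $D$, and suppose $G_1(\{c\})\ge1/2$. Then the laws $Q_0,Q_1$ of one log satisfy $\chi^2(Q_0\|Q_1)\le Cw4^{-D}$.*

Second, low moments cannot distinguish a population in which everyone benefits from the category from one that hides a small group who do not.

**Lemma 6.** *There is a constant $C_*$ with the following property. For each integer $d\ge2$, there are priors $H_0,H_1$ on $[c-h,c+2h]$, with equal moments of orders less than $d$, such that every policy satisfies*
$$\mathcal E(\pi,H_0)+\mathcal E(\pi,H_1)\ge e^{-C_*d}\sqrt T.$$

Third, the interval in Lemma 5 is about $W$ times longer than the one in Lemma 6. The extra room lets us match about $W$ times as many moments, with a negligible effect on rewards.

**Lemma 7.** *For each $\kappa>0$ there is $\kappa'>0$ with the following property. For $H_0,H_1$ as in Lemma 6, there are an integer $D\ge\kappa'dW$ and a signed measure $g$ on $[c-r/2,c+r/2]$ such that $g$ and $H_0-H_1$ have equal moments of orders $0,\ldots,D$, and*
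$$\int\sqrt{1+(\theta-c)^2/h^2}\;d|g|\le e^{-\kappa d}.$$

## 4 Multiple Categories and Trace-driven Evaluation

Consider a stream of expected length $\bar T$ in which each item belongs to category $x\in\{1,\ldots,k\}$ with known probability $p_x$. Let the click probabilities be independent across categories, with arbitrary unknown priors.

Theorem 1 of Zhao and Frazier (2014) states that the optimal value is the sum of the single-category values. Its proof uses independence but not the beta form. Category $x$ has a geometric number of items with mean $T_x=p_x\bar T$. Since $\sum_x\sqrt{T_x}\le\sqrt{k\bar T}$, applying our Theorem 1 to each category with $\eta=\varepsilon/\sqrt{k\bar T}$ gives the following.

**Corollary 1.** *Suppose every $T_x\ge1$ and $\varepsilon\le\eta_0\sqrt{k\bar T}$. Then the pure exploitation logs of $\sqrt{\bar T}\,(\sqrt{k\bar T}/\varepsilon)^A$ users suffice to learn a filter with expected total excess loss at most $\varepsilon$.*

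The same bound holds for any logging filter that forwards whenever pure exploitation does, since its logs can be truncated. By Theorems 2 and 3 of Zhao and Frazier, this includes their optimal filter for any nominal beta prior with mean at least $c$, however badly that prior is specified.

Zhao and Frazier also evaluate filters by replaying unfiltered logs. With pure exploitation logs, no efficient substitute exists for general filters.

**Theorem 2.** *Let $c_0=c$. There is a constant $a'>0$ such that, for every sufficiently large $T$, some stopping rule $\tau_*$ has the following property. Every estimator $\hat R$ based on at most $e^{a'\sqrt T}$ logs satisfies*
$$\sup_G E\,|\hat R-R(\tau_*,G)|\ge a'T.$$

An error of $T$ is attainable without data. Thus logs that suffice to find a nearly optimal filter can be almost useless for evaluating a poor one, whose decisions are made far from the visible region.

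## 5 Conclusion

The optimal amount of exploration can be learned from a system that has never explored, without any assumption on the prior. At fixed relative accuracy, pure exploitation logs cost a factor of order $\sqrt T$ more users than unfiltered logs, while any higher fixed threshold costs a factor exponential in $\sqrt T$.

We have not determined the best constants $a$ and $A$. Our $A$ is large, so the results describe growth rates and are not practical sample sizes. The extrapolation also relies on two assumptions of the original model: preferences are static, and lifetimes are independent of them.

## Appendix A. Computation of the learned filter

The learner has three steps.

1. Set $\ell=\lceil4\log(1/\eta)\rceil$ and compute each $\hat F_{n_j}$. The value $p(s)$ is $\gamma^m/\binom ms$ times the number of binary sequences of length $m$ with $S_m=s$ and $\tau_0\ge m$. This number is found by Pascal's recursion.
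2. Solve (2) over priors on a grid of mesh $1/(TM)$. This is a linear program of size polynomial in $T$, $\ell$ and $M$.
3. Find the best guarded rule by backward induction over the states $(n,S_n)$ with $n\le n_J$.

In the last step, let $\mu$ be the posterior mean under $\hat G$ at $(n,s)$, defined arbitrarily at states of probability zero. At an unconstrained state,
$$\hat V(n,s)=\max\Big\{0,\ \gamma\big[\mu-c+\mu\hat V(n+1,s+1)+(1-\mu)\hat V(n+1,s)\big]\Big\}.$$
Where (G1) or (G2) prescribes the action, we use the value of that action. Forwarding forever has value $T(\mu-c)$.

The function $P_\theta(X\ge t)$ is $m$-Lipschitz in $\theta$, and $m\le8\ell T$ by the proof of Lemma 3. The grid therefore raises the minimum in (2) by at most $8\ell J/M$, which is absorbed in the bound (7) below.

## Appendix B. Mathematical Proofs

Symbols introduced within a proof are local to it unless cited elsewhere.

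### Proof of Remark 1

Let $\delta=\theta-c$ and $\zeta_x=\inf\{n:S_n<cn-x\}$. If $\delta>0$, Hoeffding's lemma makes $e^{-8\delta(S_n-cn)}$ a supermartingale. This and Wald's identity give
$$P_\theta(\zeta_x<\infty)\le e^{-8\delta x}\quad(\delta>0),\qquad|\delta|E_\theta\zeta_x\le x+1\quad(\delta<0).\tag{3}$$
No policy earns more than $T\delta^+$ given $\theta$. With $x=\sqrt T$, the shortfall from this amount is at most $T\delta e^{-8\delta\sqrt T}\le\sqrt T$ if $\delta>0$, and at most $\sqrt T+1$ if $\delta<0$. ∎

### Proof of Lemma 1

We modify an optimal stopping rule $\tau$ twice, and bound the loss for each $\delta=\theta-c$. We use
$$T\sum_{j\ge0}n_j^{-1/2}\le4\sqrt T\,e^{\ell/2}.\tag{4}$$

If $n_0>1$, replace $\tau$ by $\zeta$ on $\{\zeta\le n_0\}$ and by $\max\{\tau,n_0\}$ elsewhere. Put $x=\sqrt{\ell n_0}$, and note that $n_0\le2e^{-\ell}T$.

If $\delta<0$, the added items all arrive by time $\zeta$, so (3) bounds the loss by $x+1\le C\sqrt{\ell T}e^{-\ell/2}$. If $\delta>0$, the loss is at most $T\delta P_\theta(\zeta\le n_0)$. This probability is at most $e^{-2\ell}$ by Hoeffding's maximal inequality, and at most $e^{-8\delta x}$ by (3). Taking the geometric mean bounds the loss by
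$$T\delta e^{-\ell-4\delta x}\le Te^{-\ell}/x\le\sqrt T e^{-\ell/2}.$$

Next, on $\{\tau\ge\xi\}$, replace $\tau$ by the value prescribed in (G2). This preserves (G1). It causes a loss only when we stop with $\delta>0$ or continue forever with $\delta<0$, and that loss is at most $T|\delta|\gamma^\xi$.

By Hoeffding's inequality, such an error at $n_j$ has probability at most $e^{-2\ell-2n_j\delta^2}$ for $j<J$, and at most $e^{-2n_J\delta^2}$ for $j=J$. Also $\gamma^{n_J}\le e^{-\ell}$ and $|\delta|e^{-2n\delta^2}\le n^{-1/2}$. By (4), the expected loss is at most $4\sqrt Te^{-\ell/2}$. ∎

### Proof of Lemma 2

For a guarded rule, write
$$\gamma^\tau=\gamma^\zeta\mathbf 1\{\zeta\le n_0\}+\sum_{j<J}\phi_j,$$
where $\phi_0=\gamma^\tau\mathbf 1\{\zeta>n_0,\ \tau\le n_1\}$ and $\phi_j=\gamma^\tau\mathbf 1\{n_j<\tau\le n_{j+1}\}$ for $j\ge1$. The first term is the same for all guarded rules, and is zero if $n_0=1$.

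Each $\phi_j$ depends on the first $2n_j$ responses and vanishes unless $n_j$ is undecided. For $j\ge1$, this holds because a finite $\tau$ is at most $\xi$. For $j=0$, the checkpoint $n_0=1$ is always undecided. If $n_0>1$ is not undecided and $\zeta>n_0$, then $S_{n_0}>cn_0$, and so $\tau=\infty$.

Fix $n=n_j$ and $u=\sqrt{\ell/n}$. Let $\bar Y$ and $\bar Y'$ be the means of the first and third blocks of $n$ responses. By independence,
$$(\theta-c)E_\theta\phi_j=E_\theta[\phi_j(\bar Y'-c)].$$
The part with $|\bar Y'-c|\le3u$ is $3u$ times the expectation of a function admissible in $\|\cdot\|_n$.

On the remaining part, $\phi_j\ne0$ implies $|\bar Y'-\bar Y|>2u$ and $|\bar Y'-c|\le\frac32|\bar Y'-\bar Y|$. The Cauchy–Schwarz and Hoeffding inequalities bound its contribution by $\frac32(2n)^{-1/2}(2e^{-4\ell})^{1/2}$. Hence, for $\nu=G-\hat G$,
$$\Big|\int(\theta-c)E_\theta\phi_j\,d\nu\Big|\le3\sqrt{\ell/n_j}\,\big(\|\nu\|_{n_j}+e^{-2\ell}\big).$$

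Let $\tau$ be the rule from Lemma 1. Since $R(\tau,\hat G)\le R(\hat\tau,\hat G)$,
$$R(\tau,G)-R(\hat\tau,G)\le R(\tau,\nu)-R(\hat\tau,\nu).$$
By (1), everything on the right cancels except the terms involving the $\phi_j$. Summing their bounds with (4) proves the lemma. ∎

### Proof of Lemma 3

In both cases $m\le8\ell T$. Indeed, $n<2\ell T$, and in the second case $m\le4d/v^2\le4n$. Thus $\gamma^{-m}\le e^{8\ell}$.

In the second case, fix a binary sequence with $S_m=s>c_0m$ and extend it periodically. Let $x_i=S_i-c_0i$ and $\mu_i=\min_{j\ge i}x_j$. Then $\mu_m-\mu_0=s-c_0m$. The increment $\mu_{i+1}-\mu_i$ is zero unless $\mu_i=x_i$, in which case it is at most one. So at least $s-c_0m$ of the $m$ cyclic shifts never fall below the line of slope $c_0$.

Given $S_m=s$, all arrangements are equally likely. Since $w/W=\Delta^+-\Delta+T^{-1/2}$, we obtain, for $t_0\le s\le m$,
$$p(s)\ge\gamma^m\,\frac{s-c_0m}{m}\ge\frac{e^{-8\ell}}{\sqrt{8\ell}}\,\frac wW .$$

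It follows that in both cases $\hat F_n(t)$ is unbiased for $t\ge t_0$, and $E\omega^2\le e^{8\ell}\sqrt{8\ell}\,W/w$. In the first case this uses $w/W\le2$.

Symmetrize with independent random signs, and order the users by decreasing $X$. The symmetrized sums, as $t$ varies, are then partial sums of a martingale. Doob's $L^2$ inequality bounds the expected maximal error by $4\sqrt{E\omega^2/M}$. ∎

### Two lemmas used in the proof of Lemma 4

**Lemma 8.** *There is a constant $C_1$ with the following property. Let $d\ge1$, let $m\ge C_1d$ be an integer, and let $F(t)=\int P_\theta(S_m\ge t)\,d\nu$ for a difference $\nu$ of two priors. If $|F(t)|\le K$ for all integers $t\ge cm+3\sqrt{dm}$, then*
$$\sum_{|s-cm|\le10\sqrt{dm}}|F(s)-F(s+1)|\le e^{-13d}+e^{Cd}K.$$

*Proof.* Let $\nabla_jF(t)=F(t)-F(t+j)$. We first show that, for integers $p,j\ge1$,
$$|\nabla_j^pF(t)|\le\big(C_0j\sqrt{p/m}\big)^p\tag{5}$$
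whenever $t$ and $t+pj$ lie within $\sigma^2m/4$ of $cm$. After doubling $C_0$, it suffices to prove this for $P_\theta(S_m\ge t)$ with a single $\theta$.

If $|\theta-c|\ge\sigma^2/2$, this function is within $e^{-\sigma^4m/8}$ of a constant on the stated range. Its $p$th difference is at most $2^pe^{-\sigma^4m/8}$, and $e^{-y}\le(p/y)^{p/2}$ gives (5). Otherwise $\theta(1-\theta)\ge\sigma^2/4$, and Fourier inversion bounds the difference by
$$\frac1{2\pi}\int_{-\pi}^{\pi}j^p|y|^{p-1}e^{-m\sigma^2y^2/(2\pi^2)}\,dy\le\frac{j^p\,\Gamma(p/2)}{2\pi}\Big(\frac{2\pi^2}{m\sigma^2}\Big)^{p/2},$$
which also gives (5).

Take $p=\lceil C_2d\rceil$ and $j=\lfloor\sqrt{m/p}/(25C_0)\rfloor$. Choosing first $C_2$ and then $C_1$ large ensures
$$j\ge1,\qquad pj\ge14\sqrt{dm},\qquad11\sqrt{dm}+2pj\le\sigma^2m/4.$$
Splitting the binomial expansion of $(z+(1-z))^{2p-1}$ gives
$$1=z^pA_1(z)+(1-z)^pA_2(z),$$
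where each $A_i$ has degree less than $p$, and its absolute coefficients sum to at most $9^p$.

Substitute the shift by $j$ for $z$, and apply this identity to $F$ at a point with $|t-cm|\le11\sqrt{dm}$. The first term involves only values bounded by $K$. The second involves only differences that (5) bounds by $25^{-p}$. Hence
$$|F(t)|\le9^pK+e^{-p}.$$

Let $f=\nabla_1F$. By (5), adjacent values of $f$ in this range differ by at most $2C_0^2/m$. For $|s-cm|\le10\sqrt{dm}$, compare $f(s)$ with the average of $f(s),\ldots,f(s+i-1)$, where $i=\lceil e^{-p/2}\sqrt m\rceil\le\sqrt m$. This gives
$$|f(s)|\le\frac{2(9^pK+e^{-p})}{i}+\frac{(i-1)C_0^2}{m}\le\frac{2\cdot15^pK+(2+C_0^2)e^{-p/2}}{\sqrt m}.$$
Summing over at most $21\sqrt{dm}$ values of $s$ proves the lemma when $C_2$ is large. ∎

We will use Bernstein's inequality: a polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[0,1]$ satisfies, for complex $\theta$,
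$$|P(\theta)|\le\big(x+\sqrt{x^2-1}\big)^k,\qquad x=|\theta|+|1-\theta|.\tag{6}$$

**Lemma 9.** *If such a polynomial is real and $k\le m/2$, then $P(\theta)=E_\theta\beta(S_m)$ for a function $\beta$ with $|\beta|\le Ce^{2k^2/m}$.*

*Proof.* Let $\beta(s)$ be the coefficients of $P$ in the Bernstein basis of degree $m$. Then $\beta(0)=P(0)$ and $\beta(m)=P(1)$. For $0<s<m$, put $t=s/m$ and $z=1-t+te^{iy}$. We have
$$z^mP(te^{iy}/z)=\sum_j\beta(j)\binom mj t^j(1-t)^{m-j}e^{ijy}.$$
Let $\alpha\ge0$ satisfy $\alpha^2=1-|z|^2=4t(1-t)\sin^2(y/2)$. By (6), the left side has modulus at most
$$|z|^{m-k}(1+\alpha)^k\le e^{-m\alpha^2/4+k\alpha}\le e^{2k^2/m}e^{-m\alpha^2/8}.$$
Its $s$th Fourier coefficient is therefore at most $Ce^{2k^2/m}(mt(1-t))^{-1/2}$ in modulus. Stirling's bounds give $\binom ms t^s(1-t)^{m-s}\ge(8mt(1-t))^{-1/2}$, and division completes the proof. ∎

### Proof of Lemma 4

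Set $v_0=\min\{1/5,C_1^{-1/2}\}$ and $K=\max_{t\ge t_0}|F_n(t;\nu)|$. Let $\phi$ be admissible in $\|\cdot\|_n$, and let $\psi(\theta)=E_\theta\phi$.

We use a theorem of Akhiezer (Achieser 1956, Chapter V). Suppose a $2\pi$-periodic function is real on the real line, and is analytic and bounded by $B$ in $|\operatorname{Im}z|<s$. Then on the real line it is within $(8/\pi)Be^{-(k+1)s}$ of a trigonometric polynomial of degree at most $k$.

Since $|\psi(\theta)|\le(|\theta|+|1-\theta|)^{3n}$, the even function $\psi(\cos^2(z/2))$ is bounded in this strip by $\cosh^{3n}s\le e^{3ns^2/2}$. Take $k=\lfloor\sqrt{6n\ell}\rfloor$ and $s=(k+1)/(3n)$, and keep the even part of the approximant. We obtain a polynomial $P$ of degree at most $k\le\sqrt6\,d/v$ with
$$|P-\psi|\le3e^{-\ell}\quad\text{and}\quad|P|\le2\quad\text{on }[0,1].$$

*Case 1: $v>v_0$.* By (6) and Cauchy's estimate on $|\theta|=2$, the absolute coefficients of $P$ sum to at most $4\cdot10^k\le e^{Cd}$. Since $\theta^t=P_\theta(X\ge t)$ for $t\le k$, we get $|\int\psi\,d\nu|\le6e^{-\ell}+e^{Cd}K$.

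*Case 2: $v\le v_0$.* Put $m'=m/2$. Then $d\le m'v^2\le2d$, $k\le m'/2$ and $k^2/m'\le6d$. Lemma 9 gives $P(\theta)=E_\theta\beta(S_{m'})$ with $|\beta|\le Ce^{12d}$. Let $S'$ and $S''$ be the sums of the two halves of $Y_1,\ldots,Y_m$, and define
$$\Phi=\mathbf 1\{|S'-cm'|\le3vm'\}\,\beta(S'').$$
Then $E_\theta\Phi=\chi(\theta)P(\theta)$, where $\chi(\theta)$ is the probability of the event in the indicator.

If $|\theta-c|\le2u$, Hoeffding's inequality gives $1-\chi\le2e^{-2d}$. If $|\theta-c|>2u$, it gives $|\psi|\le e^{-2\ell}$, because $\phi$ vanishes unless $n$ is undecided. Thus, for all $\theta\in[0,1]$,
$$|E_\theta\Phi-\psi|\le|P-\psi|+(1-\chi)|\psi|\le5e^{-\ell}.$$

If $\Phi\ne0$ and $|S_m-cm|>10\sqrt{dm}$, then $|S''-S'|>4vm'$, because $\sqrt{dm}\ge vm'$. This event has probability at most $2e^{-16d}$ for every $\theta$, so it contributes at most $Ce^{-4d}$ to $|E_\theta\Phi|$.

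On the remaining event, condition on $S_m$. The conditional expectation of $\Phi$ does not depend on $\theta$, and is bounded by $Ce^{12d}$. Lemma 8 applies, since $m\ge C_1d$ and $\Delta^+m+\sqrt m\le3\sqrt{dm}$. Therefore
$$\Big|\int\psi\,d\nu\Big|\le10e^{-\ell}+Ce^{-4d}+Ce^{12d}\big(e^{-13d}+e^{Cd}K\big).$$

In both cases the claim follows from $\ell\le d\le2\ell W$. ∎

### Proof of Lemma 5

Let $L_n(z)=\prod_{i\le n}\big(1+z(Y_i-c)/\sigma^2\big)$. The likelihood ratio of a log under $\theta$, relative to $\theta=c$, is $L_\rho(\theta-c)$. We claim that
$$E_c|L_\rho(z)-1|^2\le Cw\qquad\text{for all complex }z\text{ with }|z|=r.$$

Put $\lambda=r^2/\sigma^2$ and $\theta'=|c+z|^2/(c(1+\lambda))$. Since $3r\le\sigma^2/2$, we have $\theta'\le c+3r\le(1+c)/2$. Orthogonality of martingale increments, Fatou's lemma and a change of measure give
$$E_c|L_\rho(z)-1|^2\le\lambda\sum_{i\ge0}E_c\big[|L_i(z)|^2;\rho>i\big]=\lambda\sum_{i\ge0}(1+\lambda)^i\gamma^{i+1}P_{\theta'}(\tau_0>i).$$
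This is at most $\lambda\Sigma$, where $\Sigma=\sum_i\beta^iP_{\theta'}(\tau_0>i)$ and $\beta$ is any number at least $\gamma(1+\lambda)$.

Suppose $f\ge0$ on $[-1,\infty)$, and
$$f(x)-\beta E_{\theta'}f(x+Y_1-c_0)\ge\mu>0\qquad\text{for all }x\ge0.$$
Telescoping along the walk $b+S_i-c_0i$ then gives $\Sigma\le f(b)/\mu$. We consider two cases.

*Case 1: $\Delta\ge T^{-1/2}$.* Here $r\le2\epsilon\Delta$, so $\theta'\le c_0-\Delta/2$ and $\lambda\le\Delta^2/2$. Take $\beta=e^{\Delta^2/2}$ and $f(x)=e^{2\Delta(x+1)}-1$. Hoeffding's lemma gives $\beta E_{\theta'}e^{2\Delta(Y_1-c_0)}\le1$, so we may take $\mu=\beta-1\ge\lambda$. Thus $\lambda\Sigma\le f(b)\le C\Delta$.

*Case 2: $\Delta<T^{-1/2}$.* Here $r\le2\epsilon/\sqrt T$, so $\theta'-c_0\le w$ and $\lambda\le1/(2T)$. Take $\beta=1-1/(2T+2)$, for which $\lambda/(1-\beta)\le2$.

If $c_0<c/2$, then $\lambda\Sigma\le2\le Cw$. Otherwise, let $s$ be a sufficiently large constant multiple of $w$. Using $e^y\ge1+y$, and $e^y\ge1+y+y^2/2$ for $y\ge0$, we have
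$$E_{\theta'}e^{-s(Y_1-c_0)}\ge1-sw+\frac{s^2c^2(1-c)}{16}\ge1+w^2\ge\frac1\beta.$$
So $f(x)=1-e^{-s(x+1)}$ works with $\mu=1-\beta$, and $\lambda\Sigma\le2s(b+1)\le Cw$. This proves the claim.

Now write $L_\rho(z)=\sum_je_jz^j$. Averaging the claim over $|z|=r$ gives $\sum_{j\ge1}r^{2j}E_ce_j^2\le Cw$. The likelihood ratios of $Q_0$ and $Q_1$ differ by
$$\sum_{j>D}e_j\int(\theta-c)^j\,d(G_0-G_1),$$
whose $L^2(P_c)$ norm is at most $2\sqrt{Cw}\sum_{j>D}2^{-j}$. The likelihood ratio of $Q_1$ is at least $1/2$, so the lemma follows. ∎

### Proof of Lemma 6

Let $\theta_j=c+h(1+j/d)$ for $0\le j<d$. Let $l_j$ be the Lagrange weights for which $P(c-h)=\sum_jl_jP(\theta_j)$ whenever $\deg P<d$. Then
$$\sum_j|l_j|\le\sum_j\frac{(3d)^{d-1}}{j!\,(d-1-j)!}\le(6e)^d.$$
Writing $\delta_\theta$ for a point mass, define probability measures $H_0,H_1$ by the Jordan decomposition
$$\delta_{c-h}-\sum_jl_j\delta_{\theta_j}=Z(H_0-H_1),\qquad1\le Z\le(6e)^d.$$
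Their moments of orders less than $d$ agree. The prior $H_0$ has mass $1/Z$ at $c-h$, and all other mass of both priors lies in $[c+h,c+2h]$.

Let $\tau_*$ be the first time that the likelihood ratio of $c+h$ to $c-h$ is at most $1/(4Z)$. Under $c-h$, the logarithm of this ratio has steps bounded by one, and drift at most $-8h^2$ by Pinsker's inequality. Wald's identity gives $E_{c-h}\tau_*\le CdT$. By Jensen's inequality,
$$y:=\frac{q_{\tau_*}(c-h)}{4Z}\ge e^{-Cd}.$$
A change of measure gives $q_{\tau_*}(c+h)\le y$, and monotone coupling extends this bound to all $\theta\ge c+h$.

By (1), under $H_0$ the rule $\tau_*$ gains at least $Th(4y-2y)=2Thy$ over forwarding everything. Any policy $\pi$ gains at most $Th\,q_\pi(c-h)$. So if $q_\pi(c-h)\le y$, then $\mathcal E(\pi,H_0)\ge Thy$.

Suppose instead that $q_\pi(c-h)>y$. For $\theta\in[c+h,c+2h]$, put $\lambda=(\theta-c+h)^2/(\theta(1-\theta))$, which is at most $1/(2T)$. The event $\{U_n=0\}$ depends only on $n-1$ responses and independent randomization. The Cauchy–Schwarz inequality therefore gives
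$$q_\pi(c-h)^2\le q_\pi(\theta)\sum_{n\ge1}(1-\gamma)\gamma^{n-1}(1+\lambda)^{n-1}=\frac{q_\pi(\theta)}{1-T\lambda}\le2q_\pi(\theta).$$
Forwarding everything is optimal under $H_1$, so $\mathcal E(\pi,H_1)\ge Thy^2/2$. Since $Th=\epsilon\sqrt T/4$, the lemma holds in both cases. ∎

### Proof of Lemma 7

Use the coordinate $x=(\theta-c)/h$. The priors lie in $[-2,2]$, and $g$ must lie in $[-2W,2W]$. Let $B\ge4$ be large, depending on $\kappa$. If $W<B$, take $g=0$ and $D=d-1\ge dW/(2B)$. Otherwise take $D=\lceil dW/B\rceil\le2dW/B$.

Let $P$ be a real polynomial of degree at most $D$ with $|P(x)|\le|x+i|$ on $[-2W,2W]$, and put $f(z)=P(z)/(z+i)$. Then $|f|\le1$ on this interval. For real $t$ outside it, Chebyshev's bound on polynomial growth gives $|f(t)|\le(|t|/W)^D$.

The rational function $f$ has no pole in the closed upper half-plane, so $\log|f|$ is bounded there by its Poisson integral. For $|z|\le B\le W$ in that half-plane,
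$$\log|f(z)|\le\frac{8BD}{\pi}\int_{2W}^\infty\frac{\log(t/W)}{t^2}\,dt=\frac{4BD(1+\log2)}{\pi W}\le5d.$$
Since $P$ is real, $|P(z)|\le2Be^{5d}$ on the whole disc $|z|\le B$. Cauchy's estimates and the equality of moments now give
$$\Big|\int P\,d(H_0-H_1)\Big|\le4Be^{5d}\sum_{j\ge d}(2/B)^j\le8\big(2e^5/\sqrt B\big)^d\le e^{-\kappa d},$$
where we used $d\ge2$ and took $B$ large.

Thus $P/|x+i|\mapsto\int P\,d(H_0-H_1)$ is a functional of norm at most $e^{-\kappa d}$ on a subspace of $C[-2W,2W]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation at most $e^{-\kappa d}$. Dividing that measure by $|x+i|$ gives $g$. ∎

### Proof of Theorem 1

**Part 1: the upper bound.** The true prior is feasible in (2). By the triangle inequality and Lemma 3,
$$E\sum_{j<J}\max_{t\ge t_0}|F_{n_j}(t;G-\hat G)|\le2Je^{C\ell}\sqrt{W/(wM)}.$$
Lemmas 2 and 4 then give
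$$E\,\mathcal E(\hat\tau,G)\le C\sqrt{\ell T}\Big(e^{-\ell/2}+\frac{e^{C_3\ell W}}{\sqrt{wM}}\Big).\tag{7}$$
Take $\ell=\lceil4\log(1/\eta)\rceil$ and $M=\lceil w^{-1}e^{(2C_3+1)\ell W}\rceil$. The right side is at most $C\sqrt\ell\,\eta^2\sqrt T$, which is at most $\eta\sqrt T$ for small $\eta$. Since $w\le2$, we have $M\le w^{-1}\eta^{-AW}$ for a suitable $A$.

**Part 2: the lower bound.** Take $d=\lfloor\log(1/\eta)/(2C_*)\rfloor$, which is at least two for small $\eta$. Apply Lemmas 6 and 7 with $\kappa=C_*+1$. The positive and negative parts $g^+,g^-$ have equal mass, at most $1/2$. Define
$$G_0=\tfrac14(H_0+g^-)+s\,\delta_c,\qquad G_1=\tfrac14(H_1+g^+)+s\,\delta_c,\tag{8}$$
where $s\ge1/2$ makes these probability measures. They satisfy the hypotheses of Lemma 5.

The atom at $c$ contributes no reward. Also $|R(\pi,\theta)|\le T|\theta-c|$, and $T\int|\theta-c|\,d|g|\le\sqrt Te^{-\kappa d}$. Hence every policy satisfies
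$$\mathcal E(\pi,G_0)+\mathcal E(\pi,G_1)\ge\tfrac14\big(e^{-C_*d}-2e^{-\kappa d}\big)\sqrt T\ge\tfrac18\sqrt{\eta T}.$$

Let $C$ be the constant of Lemma 5, and suppose $M\le4^D/(2Cw)$. The two laws of $M$ logs have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Integrate the last display against the minimum of these two laws. Every learner then has expected excess loss at least $\sqrt{\eta T}/32$ under one of the priors, and this exceeds $\eta\sqrt T$ for small $\eta$. Therefore
$$M^*(\eta)>\frac{4^{\kappa'dW}}{2Cw}\ge w^{-1}\eta^{-aW}$$
for suitable $a$ and $\eta_0$. ∎

### Proof of Theorem 2

The law of the logs does not depend on the cost. We may therefore apply Lemmas 5–7 and the construction (8) with $c/2$ in place of $c$, keeping the logging threshold at $c$. Take $d=2$. Then $W\ge c\sqrt T/2$, and the number $y$ in the proof of Lemma 6 is bounded below by a positive constant. Let $\tau_*$ be the rule from that proof.

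Now evaluate rewards at the true cost $c$. Since $H_0$ and $H_1$ have equal means, (1) gives
$$R(\tau_*,H_0-H_1)=T\int(c-\theta)\,q_{\tau_*}(\theta)\,d(H_0-H_1)\ge T\,\frac c2\,(4y-y)\ge cyT.$$
Choose the constant $\kappa$ so that $e^{-2\kappa}\le cy/2$. Then $|R(\tau_*,g)|\le cyT/2$, and so
$$R(\tau_*,G_0)-R(\tau_*,G_1)\ge cyT/8.$$

Here $D\ge\kappa'c\sqrt T$. By Lemma 5, for small $a'$ and large $T$, the two laws of at most $e^{a'\sqrt T}$ logs are within total variation distance $1/2$. As in the preceding proof, every estimator has mean absolute error at least $cyT/32$ under one of the priors. ∎
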